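# Quadratic Forms with Dependent Signs: A Spencer Theorem and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform bounds on quadratic forms underlie Johnson–Lindenstrauss (J-L) embeddings, restricted isometries and sketching. Work on dependent inputs has aimed at matching the bounds known for independent ones. We show that suitably dependent signs do better, and we determine the worst-case gain. For any $n$ matrices $B_i$ of size $n\times n$ and operator norm at most one, some $\xi\in\{\pm1\}^n$ satisfies $|\xi^TB_i\xi-\operatorname{tr}B_i|=O(\sqrt n)$ for all $i$. This extends Spencer's theorem from linear to quadratic forms, and it is optimal. It follows from a dimension-free inequality that keeps the Hanson–Wright union bound useful when the failure probabilities sum to far more than one. We deduce a version of the Krahmer–Mendelson–Rauhut theorem in which a union of many index sets costs no more than one of them, and give applications to embeddings, convolution matrices and cuts.

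## 1 Introduction

Many constructions in high-dimensional statistics and randomized algorithms need a single vector $\xi$ to preserve a large family of norms. For a set $\mathcal A$ of $m\times n$ matrices, the error is
$$C_{\mathcal A}(\xi)=\sup_{A\in\mathcal A}\Big|\,\|A\xi\|_2^2-\|A\|_F^2\,\Big|.$$
Krahmer, Mendelson and Rauhut [8] bounded this quantity for independent sub-Gaussian entries. For $N$ matrices with Frobenius radius $d_F$ and operator radius $d_{2\to2}$, the leading term is $d_F\,d_{2\to2}\sqrt{\log N}$.

Banerjee, Gu, Sivakumar and Wu [3] studied how far independence can be relaxed, and suggested that dependent designs might yield more efficient random projections. The bound they state equals the independent one. Moreover, their entries are independent and centered given a latent process, so a sign vector in their model is just an i.i.d. sign vector. This leaves open whether dependence among the signs can reduce $C_{\mathcal A}$.

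For linear forms it can. Spencer [17] replaced $\sqrt{n\log N}$ by $\sqrt{n\log(2N/n)}$ for $N\ge n$, and Lovett and Meka [10] allowed individual thresholds in the partial coloring step. The recent matrix Spencer theorem and Boolean small-ball inequalities of Akbas and Sra [1, 2] bound norms of sums that are still linear in the signs. A two-sided quadratic constraint, by contrast, is not convex. Barvinok and Rudelson [5] found real solutions of certain quadratic systems, and a square-root bound for the autocorrelations of binary sequences is the subject of the recent preprint [19]. For general quadratic forms in signs, we know of no earlier improvement on the order of the union bound.

Our main result is the following. Let $B_i$ be arbitrary $n\times n$ matrices, and let $u_i\ge1$ and $r\ge1$ satisfy $\sum_ie^{-u_i}\le r$. Then at least a $2^{-r-2}$ fraction of all sign vectors satisfy
$$|\xi^TB_i\xi-\operatorname{tr}B_i|\le C\Big(\sqrt{u_i}\,\|B_i\|_F+\sqrt{u_i(u_i+r)}\,\|B_i\|\Big)\quad\text{for all }i. \tag{1}$$
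The case $r=1$ is the Hanson–Wright inequality with a union bound. The case $r=n$ contains Spencer's theorem and its quadratic analogue.

There are two kinds of consequences. First, the factor $\log N$ above improves to $\log(2+Nd_{2\to2}^2/d_F^2)$, with a corresponding chaining bound for infinite sets. Second, the gain passes to concrete designs without any algebraic structure (Section 4).

The analysis has a reduction step and a rounding step. The reduction hashes the $n$ signs into $r$ buckets, as in CountSketch [6]. It then trims the resulting matrices by Grothendieck factorization, an idea used for sparse graphs in [9]. The rounding step uses second-order optimality of a barrier function, in the spirit of [4, 12], together with Maurey's sampling argument. Its new part is a way to control the curvature of the constraints. Section 3 gives an overview, and the appendices prove the two steps.

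**Notation.** We write $Q_B(x)=x^TBx-\operatorname{tr}B$. The operator norm is $\|B\|$, and $P_E$ is the orthogonal projection onto $E$. We put $d_F=\sup_{\mathcal A}\|A\|_F$ and $d_{2\to2}=\sup_{\mathcal A}\|A\|$. Talagrand's functional is $\gamma_2(\mathcal A)=\inf\sup_A\sum_{k\ge0}2^{k/2}\operatorname{dist}(A,T_k)$. Here distances are in operator norm, and the infimum is over $T_k\subset\mathcal A$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$. The symbols $C$ and $\lesssim$ involve only absolute constants. *Dyadic* means belonging to $\{1,2,4,\dots\}$.

## 2 Setup and Preliminaries

We will reduce every problem to the following normal form. A *balanced system of order $r$* is a finite family of symmetric $r\times r$ matrices $B_i$ with zero diagonal, together with integers $1\le u_i\le r$, such that

- **(QF-1)** $\sum_ie^{-u_i}\le r$;
- **(QF-2)** $\operatorname{tr}B_i^4\le r$ and $\|B_i\|\le(r/u_i)^{1/3}$ for every $i$.

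Condition (QF-1) allows $r$ times as many constraints as a union bound. Condition (QF-2) holds when $\|B_i\|\le1$, and it also admits the few large eigenvalues that hashing creates. It implies $\|B_i\|_F^2\le r$ and $\|B_i\|\le r^{1/4}$.

We use three classical facts.

*Hanson–Wright* [14]. For uniform $\xi\in\{\pm1\}^n$ and $v>0$,
$$\mathbb P\big(|Q_B(\xi)|>C(\sqrt v\,\|B\|_F+v\|B\|)\big)\le2e^{-v}. \tag{2}$$

*Decoupling* [7]. Let $(Y_j)$ be independent, let $(Y_j')$ be an independent copy, and let the functions $f_{jl}$ take values in a normed space. Then
$$\mathbb P\Big(\Big\|\sum_{j\ne l}f_{jl}(Y_j,Y_l)\Big\|\ge s\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{j\ne l}f_{jl}(Y_j,Y'_l)\Big\|\ge s\Big).$$

*Grothendieck's inequality* [13]. For every real matrix $M$ and unit vectors $x_b,y_c$ in a Hilbert space, $|\sum M_{bc}\langle x_b,y_c\rangle|\le C\max\eta^TM\eta'$, where the maximum is over sign vectors.

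The next example shows that homogeneity matters. Spencer's bound fails for polynomials of degree at most two, even when only one of them is nonlinear.

**Proposition 1.** *For all large cubes $n$, there are $a_1,\dots,a_n\in\{\pm1\}^n$ and an orthogonal projection $P$ such that every sign vector satisfies*
$$\max\big(|Q_P(\xi)|,\ \max_i|\langle a_i,\xi\rangle|\big)\gtrsim\sqrt{n\log n}.$$

*Proof.* Split the $n=k^3$ coordinates into $k^2$ blocks of size $k$. Let $P$ project onto the vectors that are constant on blocks. Let $y$ be the vector of block sums of $\xi$, divided by $\sqrt k$. Then $Q_P(\xi)=\|y\|_2^2-k^2$, so we may assume $\|y\|_2^2\ge k^2/2$.

Give each $a_i$ an independent random sign on each block. Since $\|y\|_\infty/\|y\|_2\lesssim n^{-1/6}$, the Berry–Esseen theorem gives $\langle a_i,\xi\rangle\ge\frac13\sqrt{(n/2)\log n}$ with probability at least $n^{-1/8}$. All $n$ vectors fail with probability at most $\exp(-n^{7/8})$. A union bound over the at most $(k+1)^{k^2}$ values of $y$ finishes the proof. ∎

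## 3 Main Results

### 3.1 The Main Result: Warm-up

Suppose we move a point $x$ from the origin towards a vertex of the cube. A step $h$ changes $Q_{B_i}$ by $2\langle B_ix,h\rangle+h^TB_ih$. As in the linear theory, we would like $h$ to be orthogonal to the gradients $B_ix$ of the endangered constraints.

The second term averages to zero over all directions, because $B_i$ has zero diagonal. It need not do so over the permitted directions, since the excluded gradients might span the negative eigenspace of some combination of the $B_i$. This is the mechanism behind Proposition 1.

For homogeneous forms we can prevent this alignment. The relevant eigenspaces have short descriptions, and a generic $x$ makes every $B_ix$ nearly orthogonal to all of them. The argument needs the dimension to match the budget $r$, so we first reduce the dimension.

### 3.2 The Reduction Step

Let $T$ be an $n\times r$ matrix with independent rows $\varepsilon_je_{b(j)}^T$. The signs $\varepsilon_j$ and the buckets $b(j)\in\{1,\dots,r\}$ are independent and uniform. For each fixed $\eta\in\{\pm1\}^r$, the vector $T\eta$ is uniform on $\{\pm1\}^n$. The following is proved in Appendix A.

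**Theorem 1.** *Let $B$ be a symmetric $n\times n$ matrix with zero diagonal, $\|B\|\le1$ and $\|B\|_F^2\le r$. Let $1\le u\le r$. With probability at least $1-e^{-u}/(2r)$, there is a symmetric $r\times r$ matrix $\widehat B$ with zero diagonal such that $(\widehat B,u)$ satisfies (QF-2) and*
$$|Q_B(T\eta)|\lesssim|Q_{\widehat B}(\eta)|+\sqrt{ur}\qquad\text{for all }\eta\in\{\pm1\}^r.$$

### 3.3 The Rounding Step

The central step, proved in Appendix B, chooses the signs of the buckets.

**Theorem 2.** *For every balanced system of order $r$, there is $\eta\in\{\pm1\}^r$ with $|Q_{B_i}(\eta)|\lesssim\sqrt{u_ir}$ for all $i$.*

The proof approaches a vertex in stages, and each step is a sum $y+z$. The part $y$ pushes coordinates towards $\pm1$. The small correction $z$ can move in every direction. Optimality in $z$ shows that the negative curvature of the constraints cannot concentrate in a few directions. Optimality in $y$ then forces most coordinates to the boundary.

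### 3.4 The Main Result

**Theorem 3.** *Let $(B_i)$ be a finite or countable family of real $n\times n$ matrices. Let $u_i\ge1$ and $r\ge1$ satisfy $\sum_ie^{-u_i}\le r$. Then a uniform $\xi\in\{\pm1\}^n$ satisfies (1) with probability at least $2^{-r-2}$.*

*Proof.* Since the cube is finite, it suffices to treat finite families. We may symmetrize the matrices and discard those that vanish. Round $r$ and the $u_i$ up to integers. We show that the probability is then at least $2^{-r-1}$.

If $u_i\le r$, apply Theorem 1 to $(B_i-\operatorname{diag}B_i)/\sigma_i$, where $\sigma_i=2\|B_i\|+\|B_i\|_F/\sqrt r$.

If $u_i>r$, apply (2) with $v=5u_i$ to each of the $2^r$ vectors $T\eta$. All of them satisfy the $i$th inequality in (1), except with probability at most $2^{r+1}e^{-5u_i}\le e^{-u_i}/(2r)$.

With probability at least $1/2$, none of these exceptional events occurs. The matrices $\widehat B_i$ with $u_i\le r$ then form a balanced system. Theorem 2 provides $\eta$ with $|Q_{B_i}(T\eta)|\lesssim\sigma_i\sqrt{u_ir}$ for these $i$, so $T\eta$ satisfies (1). Therefore
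$$\tfrac12\le\sum_\eta\mathbb P(T\eta\text{ satisfies (1)})=2^r\,\mathbb P(\xi\text{ satisfies (1)}).\qquad∎$$

**Corollary 1 (Quadratic Spencer theorem).** *Let $1\le r\le N\le2^r$. If $B_1,\dots,B_N$ satisfy $\|B_i\|\le1$ and $\|B_i\|_F^2\le r$, then some sign vector satisfies*
$$\max_i|Q_{B_i}(\xi)|\lesssim\sqrt{r\log(2N/r)}.$$
*The Frobenius condition is automatic for $r=n$.*

*Proof.* Take $u_i=\log(eN/r)$, which is at most $2r$. ∎

This is optimal throughout its range. There are $N$ sets $S_i\subset\{1,\dots,r\}$ with discrepancy of order $\sqrt{r\log(2N/r)}$ [11, 17]. The forms $\sum_{j\in S_i}\xi_j\xi_{r+j}$ satisfy the hypotheses and have the same discrepancy.

We now return to $C_{\mathcal A}$, for sets that may be infinite.

**Theorem 4.** *Let $\mathcal A=\mathcal A_1\cup\dots\cup\mathcal A_N$ be bounded, and let $1\le r\le d_F^2/d_{2\to2}^2$. Put*
$$\Gamma=\max_j\gamma_2(\mathcal A_j)+d_{2\to2}\sqrt{\log(2+N/r)}.$$
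*Then at least a $2^{-r-2}$ fraction of sign vectors satisfy $C_{\mathcal A}(\xi)\lesssim\Gamma(\Gamma+d_F)$.*

*Proof.* Let $L=\log(2+N/r)$, and let $k_0\ge0$ be minimal with $2^{k_0}\ge L$. For each $\mathcal A_j$, take a nearly optimal sequence $(T_k)$. At level $k$ we use $u=2^{k+2}$ and the following matrices.

- At level $k_0$, take $A^TA$ for each $A\in T_{k_0}$.
- At level $k>k_0$, for each $(A,A')\in T_k\times T_{k-1}$, put $U=A-A'$ and $V=A+A'$. Let $P$ project onto the left singular vectors of $V$ with singular value above $d_F/\sqrt u$. Take $U^T(I-P)V$ and $U^TPU$.

The sum of $e^{-u}$ over all these matrices is at most $2N\sum_{k\ge k_0}(4e^{-4})^{2^k}\le Ne^{-L}\le r$. So Theorem 3 applies. Let $\xi$ satisfy (1).

At level $k_0$, we get $|Q_{A^TA}(\xi)|\lesssim\sqrt L\,d_Fd_{2\to2}+Ld_{2\to2}^2$.

At a higher level, $U^T(I-P)V$ has Frobenius norm at most $2d_F\|U\|$. Its operator norm is at most $\|U\|\min(d_F/\sqrt u,\,2d_F/\sqrt r)$. Its centered form is therefore $O(\sqrt u\,\|U\|d_F)$.

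Next, $\operatorname{rank}P\le4u$, and $P\ne0$ forces $r<4u$. Hence (1) gives $\|PU\xi\|_2^2\lesssim u\|U\|^2$. Also $|\operatorname{tr}U^TPV|\le\|PU\|_F\|V\|_F\lesssim\sqrt u\,\|U\|d_F$. Since $\|V\xi\|_2\le2(d_F+C_{\mathcal A}(\xi)^{1/2})$, we obtain
$$|Q_{A^TA}(\xi)-Q_{A'^TA'}(\xi)|=|Q_{U^TV}(\xi)|\lesssim2^{k/2}\|U\|\big(d_F+C_{\mathcal A}(\xi)^{1/2}\big).$$
Summing along chains of nearest points gives $C_{\mathcal A}(\xi)\lesssim\Gamma(\Gamma+d_F)+\Gamma\,C_{\mathcal A}(\xi)^{1/2}$, which implies the claim. ∎

For $r=1$, this is the bound of [8] for independent signs at constant probability. Taking $r=d_F^2/d_{2\to2}^2$ shows that dependent signs can handle that many sets at the price of one.

## 4 Implications of the Main Results

### 4.1 Johnson–Lindenstrauss with Dependent Signs

**Corollary 2 (J-L).** *Let $\Theta_1,\dots,\Theta_N$ be subsets of the unit sphere of $\mathbb R^p$, each of Gaussian width at most $w$. Let $0<\epsilon<1$ and*
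$$m\ge C\epsilon^{-2}\big(w^2+\log(2+\epsilon^2N)\big).$$
*Then some $X\in\{\pm1\}^{m\times p}$ satisfies $\big|\frac1m\|X\theta\|_2^2-1\big|\le\epsilon$ for all $\theta\in\bigcup_j\Theta_j$.*

*Proof.* As in [3], write $X\theta/\sqrt m=V_\theta\xi$, where $V_\theta=m^{-1/2}I_m\otimes\theta^T$ and $\xi$ lists the entries of $X$. Then $d_F=1$ and $d_{2\to2}=m^{-1/2}$. The majorizing measure theorem [18] gives $\gamma_2(\{V_\theta:\theta\in\Theta_j\})\lesssim w/\sqrt m$. Apply Theorem 4 with $r=m\ge\epsilon^{-2}$. ∎

The bound for independent entries has $\log N$ in place of $\log(2+\epsilon^2N)$. Our matrix $X$ depends on the sets $\Theta_j$.

### 4.2 Toeplitz and Convolution Matrices

**Corollary 3 (Convolution).** *Let $S$ be an $n$-element subset of any group, and let $N=|S^{-1}S|$. There is $\xi:S\to\{\pm1\}$, extended by zero, such that*
$$\Big|\sum_x\xi(x)\xi(xg)\Big|\lesssim\sqrt{n\log(2N/n)}\qquad\text{for all }g\ne1.$$

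*Proof.* Each sum is the quadratic form of a partial permutation matrix with zero diagonal. At most $N\le n^2$ of these matrices are nonzero. Apply Theorem 3 with $r=n$ and $u_i=\log(eN/n)$. ∎

When $S$ is a finite group or an interval of integers, the normalized translates of $\xi$ have coherence $O(n^{-1/2})$. Their restricted isometry constant of order $s$ is therefore $O(s/\sqrt n)$. Independent signs on an interval give coherence $(1+o(1))\sqrt{2\log n/n}$ [15]. The interval case is the peak sidelobe problem treated in [19], and we claim no priority for it.

### 4.3 Simultaneous Cuts

**Corollary 4 (Cuts).** *Consider $N$ graphs on a common vertex set, each with at most $M$ edges and maximum degree at most $\Delta\le\sqrt M$. Put $L=\log(e+N\Delta^2/M)$. A single bipartition cuts half the edges of every graph, up to an error $O(\sqrt{ML}+\Delta L)$.*

*Proof.* For an adjacency matrix $B$, the error is $|Q_B(\xi)|/4$. We have $\|B\|\le\Delta$ and $\|B\|_F^2\le2M$. Apply Theorem 3 with $r=M/\Delta^2$ and $u_i=L$. ∎

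## 5 Conclusions

Dependence among signs improves uniform bounds on quadratic forms by the same amount as it does for linear forms, although it cannot do so for both kinds at once. Our proof is existential and its constants are large. Finding the signs in polynomial time remains open. We also do not know whether $N$ matrices of operator norm at most one always admit discrepancy $O(\sqrt N)$ when their Frobenius norms are much larger than $\sqrt N$.

## Appendix A. Reduction to Balanced Systems

Let $B$ be as in Theorem 1, and put $B'=T^TBT$.

### A.1 A Factorization

**Lemma 1.** *Let $w\ge1$. With probability at least $1-Ce^{-w}$,*
$$B'=\operatorname{diag}(f)^{1/2}\,Z\operatorname{diag}(f)^{1/2},\qquad\|Z\|\lesssim1,$$
*for some $f$ in $\mathcal D=\{f_1+f_2:\ f_1,f_2\in\mathbb R_+^r,\ \|f_1\|_4^4\le r,\ \|f_2\|_1\le w\}$.*

*Proof.* Put $\rho(k)^2=w+k\log(er/k)$. We first show that, with the stated probability,
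$$|x^TB'y|\lesssim\rho(\|x\|_0)\,\rho(\|y\|_0)\quad\text{for all nonzero }x,y\in\{0,\pm1\}^r. \tag{3}$$
The best constant in (3) is a norm of $B'$, and $B$ has zero diagonal. By decoupling, it suffices to prove (3) for $T^TBT'$, where $T'$ is an independent copy of $T$ with buckets $b'(j)$. At most $(er/k)^{2k}$ of our vectors have support of size at most $k$.

Fix $y$ with support $J$ of size $l$. The load $\sum_{j:\,b'(j)\in J}\|Be_j\|_2^2$ is a sum of independent $[0,1]$-valued variables, and its mean is at most $l$. It is therefore at most $2l+v$, except with probability $e^{-v}$. Given the buckets, (2) bounds $\|BT'y\|_2^2$ by $C(\text{load}+v)$, except with probability $2e^{-v}$. Taking $v=3\rho(l)^2$ and a union bound gives $\|BT'y\|_2\lesssim\rho(\|y\|_0)$ for all $y$.

Now condition on $T'$, and let $\|x\|_0=k\ge\|y\|_0$. Hoeffding's inequality gives $|\langle Tx,BT'y\rangle|\lesssim\rho(k)\|BT'y\|_2$, except with probability $2e^{-5\rho(k)^2}$. Take a union bound again, and exchange $T$ and $T'$ for the remaining pairs. The total failure probability is $O(e^{-w})$. This proves (3).

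For general $x\in\mathbb R^r$, write $x=\int_0^{\|x\|_\infty}\operatorname{sign}(x)1_{\{|x|>s\}}\,ds$. Let $k(s)$ be the support size of the integrand, and put $\alpha=r^{-3/8}\|x\|_{8/3}$. Then $k(s)/r\le\min(1,(\alpha/s)^{8/3})$. Also $\rho(k)\lesssim\sqrt w+\sqrt r\,(k/r)^{2/5}$. Since $\frac83\cdot\frac25>1$,
$$\int_0^{\|x\|_\infty}\rho(k(s))\,ds\lesssim\sqrt w\,\|x\|_\infty+\sqrt r\,\alpha\lesssim[x],\qquad[x]^2:=\max_{f\in\mathcal D}\sum_bf(b)x_b^2.$$
Thus $|x^TB'y|\lesssim[x][y]$ for all $x,y\in\mathbb R^r$.

Let $X\succeq0$. Grothendieck's inequality for the matrix $(X_{bb}^{1/2}B'_{bc}X_{cc}^{1/2})$ gives
$$|\operatorname{tr}B'X|\le C\max_{f\in\mathcal D}\operatorname{tr}(\operatorname{diag}(f)X).$$
Apply the minimax theorem [16] to $\mathcal D$ and $\{X\succeq0:\operatorname{tr}X=1\}$. It yields $f^\pm\in\mathcal D$ with $\pm B'\preceq C\operatorname{diag}(f^\pm)$. Their average $f$ satisfies $\pm B'\preceq2C\operatorname{diag}(f)$, which gives the factorization. ∎

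### A.2 Proof of Theorem 1

*The trace.* We have $\operatorname{tr}B'=\varepsilon^TB^\flat\varepsilon$, where $B^\flat_{jl}=B_{jl}1_{\{b(j)=b(l)\}}$. This block-diagonal part of $B$ satisfies $\|B^\flat\|\le1$. The quantity $\phi=\|B^\flat\|_F^2$ satisfies $\phi\le r$ and $\mathbb E\phi\le1$.

Given the buckets, apply (2) with $v=(L+1)\min(ur/\phi,\sqrt{ur})$, where $L$ is a large constant. We get $|\operatorname{tr}B'|\lesssim\sqrt{ur}$, except with probability at most
$$2e^{-u}\,\mathbb E\big(e^{-Lr/\phi}+e^{-L\sqrt r}\big)\le2e^{-u}\Big(\frac1{Lr}+\frac2{L^2r}\Big)\le\frac{e^{-u}}{4r}.$$

*Trimming.* Apply Lemma 1 with $w=u+\log(4Cr)$, so that it fails with probability at most $e^{-u}/(4r)$. Put $\theta=(r/u)^{1/3}$. We choose a set $R$ of buckets such that
$$\sum_{b\in R}f(b)\lesssim u,\qquad\sum_{b\notin R}f(b)^4\lesssim r,\qquad\max_{b\notin R}f(b)\lesssim\theta. \tag{4}$$

If $u\le r^{1/4}$, then $\|f\|_4\lesssim r^{1/4}\le\theta$, and $R=\emptyset$ works.

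Otherwise $w\lesssim u$, and we take $R=\{f_2>f_1\}\cup\{f_1>\theta\}$. Then $\sum_Rf\le2w+2r/\theta^3\lesssim u$. Outside $R$ we have $f\le2f_1\le2\theta$. So (4) holds in both cases.

Let $B''$ be $B'$ with the rows and columns in $R$ set to zero. By (4) and Hölder's inequality for Schatten norms, $\operatorname{tr}(B'')^4\lesssim r$ and $\|B''\|\lesssim\theta$. For every sign vector $\eta$,
$$|\eta^T(B'-B'')\eta|\lesssim\Big(\sum_Rf\Big)^{1/2}\|f\|_1^{1/2}\lesssim\sqrt{ur}.$$
Averaging over $\eta$ gives the same bound for $\operatorname{tr}(B'-B'')$, and hence for $\operatorname{tr}B''$.

Removing the diagonal at most doubles Schatten norms. Therefore $\widehat B=c(B''-\operatorname{diag}B'')$ has the required properties for a small absolute constant $c$. ∎

## Appendix B. Signs for Balanced Systems

Fix a balanced system of order $r$. Write $Q_i=Q_{B_i}$ and $\Lambda_i=u_i/r$. Whenever a scale $d$ is specified, $\delta$ denotes $d/r$.

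### B.1 A Short List of Subspaces

Let $\mathcal K=\{\sum_ip_iB_i/\sqrt{u_i}:\|p\|_1\le1\}$.

**Lemma 2.** *For $1\le d\le r$, there is a set $\mathcal N_d$ of symmetric matrices with $\log|\mathcal N_d|\lesssim r\delta^{1/4}$ such that every element of $\mathcal K$ lies within Frobenius distance $2\delta^{-1/4}$ of $\mathcal N_d$.*

*Proof.* Put $\alpha=\delta^{-1/2}/r$. Round each $p_i/(\alpha u_i)$ to a neighboring integer $k_i$, independently and without bias. Then $\operatorname{Var}k_i\le\mathbb E|k_i|=|p_i|/(\alpha u_i)$. Hence
$$\mathbb E\Big\|\sum_i(\alpha u_ik_i-p_i)\frac{B_i}{\sqrt{u_i}}\Big\|_F^2\le\delta^{-1/2},\qquad\mathbb E\sum_iu_i|k_i|\le r\delta^{1/2}.$$
For some outcome, both quantities are at most three times these bounds.

It remains to count the integer vectors with $\sum_iu_i|k_i|\le3r\delta^{1/2}$. Put $\ell=\log(e/\delta)$, so that $e^{-\ell u_i}\le\delta e^{-u_i}$. By (QF-1), the count is at most
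$$e^{3\ell r\delta^{1/2}}\prod_i(1+4e^{-\ell u_i})\le\exp(3\ell r\delta^{1/2}+4\delta r)\le\exp(Cr\delta^{1/4}).\qquad∎$$

For dyadic $d\le r$, the *basic subspaces of level $d$* are:

- the zero subspace;
- the coordinate subspaces of dimension $d$;
- for each $B\in\mathcal N_d$ and each coordinate set $J$ with $|J|=\lfloor r\delta^{3/8}\rfloor\le r-4d$, one fixed span of eigenvectors for the $4d$ smallest eigenvalues of the compression of $B$ to $\mathbb R^{J^c}$.

Let $\mathcal E_d$ consist of all sums of one basic subspace from each dyadic level up to $d$. Each level contributes $O(r\delta^{1/4})$ to the logarithm of the count. Summing geometric series gives
$$\log|\mathcal E_d|\lesssim r\delta^{1/4},\qquad\dim E\le8d\quad\text{for }E\in\mathcal E_d.$$

### B.2 A Potential for Genericity

**Lemma 3.** *There is a smooth convex function $\Psi:\mathbb R^r\to[0,\infty)$ with $\Psi(0)\le3$ and $\operatorname{tr}\nabla^2\Psi\le1$ such that, for all $h$, all $i$, all dyadic $d\le r$ and all $E\in\mathcal E_d$,*
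$$\|P_EB_ih\|_2\lesssim\sqrt r\,\max(\delta,\Lambda_i)^{1/16}\,\Psi(h). \tag{5}$$

*Proof.* For each $i$ and $d$, put $\chi=\max(\delta,\Lambda_i)$. Write $B_i=U+V$, where $U$ is the spectral part with eigenvalues exceeding $\chi^{-1/16}$ in absolute value. Form a list of matrices $L$ with numbers $\beta_L$:

- $L=U$, with $\beta_L=u_i+\log(2r^2)$;
- $L=P_EV$ for each $E\in\mathcal E_d$, with $\beta_L=u_i+\log(2r^2|\mathcal E_d|)$.

By (QF-1), $\sum_Le^{-\beta_L}\le1$ over the whole list. By (QF-2),
$$\|U\|_F^2\le r\chi^{1/8},\qquad\beta_U\|U\|^2\le r\Lambda_i^{1/3}+\sqrt r\log(2r^2)\lesssim r\chi^{1/8}.$$
For $L=P_EV$, we have $\|L\|_F^2+\beta_L\|L\|^2\le(8d+\beta_L)\chi^{-1/8}\lesssim r\chi^{1/8}$.

Divide each $L$ by $C\sqrt r\,\chi^{1/16}$, so that $\|L\|_F^2+\beta_L\|L\|^2\le1$. With $f_L(h)=(1+\|Lh\|_2^2)^{1/2}$, define
$$\Psi(h)=\min_{s\in\mathbb R}\Big\{s+\sum_L\beta_L^{-1}e^{\beta_L(f_L(h)-s)}\Big\}.$$
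The expression is jointly convex and has positive second derivative in $s$. Hence $\Psi$ is convex and smooth. Choosing $s=2$ shows that $\Psi(0)\le3$.

At the minimizing $s$, the weights $e^{\beta_L(f_L-s)}$ sum to one. Thus $\Psi\ge s\ge\max_Lf_L$, which gives (5).

Holding $s$ fixed gives a function that lies above $\Psi$ and touches it at $h$. So $\nabla^2\Psi$ is dominated by the weighted average of the matrices $\nabla^2f_L+\beta_L\nabla f_L\nabla f_L^T$. Each of these has trace at most $\|L\|_F^2+\beta_L\|L\|^2\le1$. ∎

### B.3 One Stage

Put $K=773$. Call $x$ a *stage-$t$ point* if it is a sum of $t$ vectors on each of which $\Psi\le K$, and if, with $q=4^{-t}$,
$$\|x\|_\infty\le1-q,\qquad r-\|x\|_2^2\le8qr.$$

**Lemma 4.** *Let $x$ be a stage-$t$ point with $qr\ge32$. There is a stage-$(t+1)$ point $x+h$ with $\|h\|_2\le4\sqrt{qr}$ and*
$$|Q_i(x+h)-Q_i(x)|\lesssim q^{1/64}\sqrt{u_ir}\qquad\text{whenever }\Lambda_i\le\sqrt q.$$

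*Proof.* In this proof, $i$ ranges only over indices with $\Lambda_i\le\sqrt q$. We choose a small constant $c_0$ and then a large constant $C_1\ge1$ in Step 4. Until then, implicit constants depend on neither.

**Step 1: the optimization problem.** Put
$$a=2^{13},\qquad\tau=C_1q^{1/64}\sqrt r,\qquad\Delta_i(h)=\frac{Q_i(x+h)-Q_i(x)}{\tau\sqrt{u_i}}.$$
Writing $h=y+z$, minimize
$$\Phi(y,z,s)=s+\sum_i\frac{e^{-u_i}}{r\,au_i}\tan^{au_i}\!\Big(\frac{\Delta_i(h)}s\Big)+\Psi(h)+\frac1r\sum_j\Big(1-\frac{16z_j^2}{q^2}\Big)^{-2}-\frac{96\|y\|_2^2}{qr}$$
subject to
$$\|x+y\|_\infty\le1-\tfrac q2,\quad\langle x,y\rangle=0,\quad\|z\|_\infty<\tfrac q4,\quad s\ge1,\quad|\Delta_i(h)|<\tfrac\pi2s.$$

We have $\Phi(0,0,1)\le5$. Every feasible $y$ satisfies $\|y\|_2^2=\|x+y\|_2^2-\|x\|_2^2\le8qr$. On $\{\Phi\le5\}$, each of the first four terms therefore lies in $[0,K]$. This keeps the sublevel set away from the open boundaries, so it is compact. Fix a minimizer.

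At the minimizer, $\Psi(h)\le K$, $\|h\|_2\le4\sqrt{qr}$, $|\Delta_i(h)|\le2K$ and $\|x+h\|_\infty\le1-q/4$. It remains to show that
$$S_0=\{j:|x_j+y_j|<1-q/2\}\quad\text{has fewer than }qr/2\text{ elements}. \tag{6}$$
Indeed, outside $S_0$ we have $|x_j+h_j|\ge1-3q/4$. So (6) gives $r-\|x+h\|_2^2\le2qr$, as required at stage $t+1$.

**Step 2: derivatives at the minimizer.** Put
$$g_i=B_i(x+h),\qquad v_i=|\tan(\Delta_i(h)/s)|,\qquad\omega_i=\frac{e^{-u_i}}r\,v_i^{au_i-2}(1+v_i^2)^{3/2}.$$
Increasing $s$ is feasible, so $\partial_s\Phi\ge0$. This reads
$$\sum_i\frac{e^{-u_i}}r\,v_i^{au_i-1}(1+v_i^2)\arctan v_i\le s\le K.$$
Using this for the indices with $v_i>1$, and (QF-1) for the rest, we get $\sum_i\omega_i\lesssim1$.

View the $i$th tangent term as a function of $\Delta_i$. Its first derivative $p_i$ satisfies $|p_i|\le\omega_i$. Its second derivative lies in $[0,(au_i+1)\omega_i(1+v_i)]$. The Hessian in $h$ of the tangent terms is therefore $G+\sum_iM_i$, where
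$$G=\frac2\tau\sum_i\frac{p_iB_i}{\sqrt{u_i}}\in\frac C\tau\mathcal K,\qquad0\preceq M_i\preceq\frac C{\tau^2}\,\omega_i(1+v_i)\,g_ig_i^T.$$
The matrix $G$ has zero diagonal. Since $q\ge1/r$, it satisfies $\|G\|\lesssim r^{1/4}/\tau\le1/C_1$.

Let $M^*$ be the sum of the $M_i$ with $v_i\le e$. Among the indices with $v_i>e$, let $H_l$ consist of the $l$ with the largest $v_i$, or all of them if there are fewer. Let $M^{(l)}$ be the sum of the $M_i$ with $v_i>e$ and $i\notin H_l$.

If $v_i>e$, then $\omega_i\ge v_i^{au_i/2}/r$. Together with $\sum_i\omega_i\lesssim1$, this has two consequences for such indices:

- $u_i\lesssim\log r$, so $\Lambda_i\lesssim r^{-1/2}\le\delta^{1/2}$ at every scale;
- $v_i\lesssim(r/(l+1))^{2/a}$ when $i\notin H_l$.

The vector $x+h$ is a sum of $t+1$ vectors with $\Psi\le K$. By (5), every $E\in\mathcal E_d$ thus satisfies $\|P_Eg_i\|_2^2\lesssim(t+1)^2r\max(\delta,\Lambda_i)^{1/8}$. It follows that
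$$\operatorname{tr}(P_EM^*)\lesssim C_1^{-2}(t+1)^2q^{-1/32}q^{1/16}\lesssim C_1^{-2}\qquad\text{if }\delta\le q, \tag{7}$$
$$\operatorname{tr}(P_EM^{(l)})\lesssim C_1^{-2}(t+1)^2q^{-1/32}\Big(\frac r{l+1}\Big)^{2/a}\delta^{1/16}. \tag{8}$$

Let $D$ be the Hessian of the fourth term of $\Phi$. It is diagonal. If $\zeta_j=(1-16z_j^2/q^2)^{-2}$, then $D_{jj}\lesssim\zeta_j^2/(rq^2)$ and $\sum_j\zeta_j\le Kr$. Fix an ordering of the coordinates by decreasing $|z_j|$, and let $J_d$ consist of the first $\lfloor r\delta^{3/8}\rfloor$. For $d\ge1$,
$$d\max_{j\notin J_d}D_{jj}\lesssim q^{-2}\delta^{1/4}. \tag{9}$$

Small changes of $z$ are feasible in every direction. Hence
$$G+\sum_iM_i+\nabla^2\Psi+D\succeq0. \tag{10}$$

**Step 3: the negative eigenvalues.** Suppose that (6) fails. Put $k=\lfloor c_0q^{64}r\rfloor$. For small $c_0$, we have $|J_k|\le qr/4$ and $k+1\le qr/16$. Choose $S\subset S_0\setminus J_k$ of dyadic size in $(qr/8,qr/4]$.

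Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the compression of $G$ to $\mathbb R^S$, and put $\nu_j=\max(-\lambda_j,0)$. We claim that
$$\nu_1+\dots+\nu_{k+1}\le10+C\big(c_0^{1/32}+C_1^{-1}\big). \tag{11}$$

If $k+1<5$, this follows from the bound on $\|G\|$. Otherwise, consider each dyadic $d$ with $5d\le k+1$. By Lemma 2, some positive multiple $G_d$ of an element of $\mathcal N_d$ satisfies $\|G-G_d\|_F\lesssim\delta^{-1/4}/\tau$. Put $\epsilon_d=\|G-G_d\|_F/\sqrt d$, so that $d\epsilon_d\lesssim q^{-2}\delta^{1/4}$. There is a subspace $V_d$ of codimension at most $d$ on which $|w^T(G-G_d)w|\le\epsilon_d\|w\|_2^2$.

Let $E_d\subset\mathbb R^{J_d^c}$ be the $4d$-dimensional basic subspace determined by $G_d$ and $J_d$. Let $F$ be the sum of all these $E_d$, and put
$$Z=P_F(M^*+\nabla^2\Psi)P_F.$$
Denote its eigenvalues by $\mu_1\ge\mu_2\ge\dots\ge0$. The subspace $F$ belongs to $\mathcal E_d$ for the largest $d$ used, so (7) gives $\operatorname{tr}Z\le1+CC_1^{-2}$.

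Fix $d$ with $\nu_{5d}>0$. The form $G$ is at most $-\nu_{5d}$ on the unit vectors of a $5d$-dimensional subspace of $\mathbb R^S\subset\mathbb R^{J_d^c}$. Intersect this subspace with $V_d$ and apply the Courant–Fischer principle. This shows that $G_d$ is at most $-\nu_{5d}+\epsilon_d$ on the unit vectors of $E_d$.

Inside $E_d\cap V_d$, choose a $d$-dimensional subspace orthogonal to the vectors $g_i$ with $i\in H_d$ and to the top $d$ eigenvectors of $Z$. This is possible because we impose at most $3d$ linear conditions on $E_d$. Taking the trace of (10) over this subspace gives
$$d\nu_{5d}\le d\mu_{d+1}+2d\epsilon_d+\operatorname{tr}(P_{E_d}M^{(d)})+d\max_{j\notin J_d}D_{jj}.$$
By (8) and (9),
$$d\nu_{5d}\le d\mu_{d+1}+Cq^{-2}\delta^{1/32}.$$
This also holds trivially when $\nu_{5d}=0$.

Over the dyadic $d$ in our range, $\sum_dd\mu_{d+1}\le2\operatorname{tr}Z$ and $\sum_d\delta^{1/32}\lesssim c_0^{1/32}q^2$. Finally, $\sum_{j\le k+1}\nu_j\le4\|G\|+5\sum_dd\nu_{5d}$. These bounds prove (11).

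**Step 4: the contradiction.** Let $W\subset\mathbb R^S$ consist of the vectors orthogonal to $x$ and to all $g_i$ with $i\in H_k$. Its codimension in $\mathbb R^S$ is at most $k+1$, so $\dim W\ge qr/16$.

Small changes of $y$ along $W$ are feasible. Hence $G+\sum_iM_i+\nabla^2\Psi$ is at least $192/(qr)$ on the unit vectors of $W$. Write $P_S$ for the projection onto $\mathbb R^S$. Taking traces,
$$12\le\operatorname{tr}(P_WG)+\operatorname{tr}(P_SM^*)+\operatorname{tr}(P_SM^{(k)})+1.$$

Because $G$ has zero diagonal,
$$\operatorname{tr}(P_WG)=-\operatorname{tr}((P_S-P_W)G)\le\nu_1+\dots+\nu_{k+1}.$$
The second term is $O(C_1^{-2})$ by (7). For the third, note that $(r/(k+1))^{2/a}\le c_0^{-1}q^{-1/64}$. Then (8) gives
$$\operatorname{tr}(P_SM^{(k)})\lesssim c_0^{-1}C_1^{-2}(t+1)^2q^{1/64}\lesssim c_0^{-1}C_1^{-2}.$$

With (11), we conclude that
$$12\le11+C\big(c_0^{1/32}+c_0^{-1}C_1^{-1}\big).$$
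This is false once $c_0$ is small and then $C_1$ is large. Hence (6) holds. ∎

### B.4 Proof of Theorem 2

The origin is a stage-$0$ point. Apply Lemma 4 repeatedly until $qr<32$. After $O(\log2r)$ stages, we reach $x\in[-1,1]^r$ with $r-\|x\|_2^2\le256$.

Fix $i$. The stages with $\sqrt q\ge\Lambda_i$ change $Q_i$ by a total of at most
$$C\sqrt{u_ir}\sum_t4^{-t/64}\lesssim\sqrt{u_ir}.$$
Every other stage changes it by at most $2\sqrt r\,\|B_i\|\|h\|_2\le8r\Lambda_i^{-1/3}\sqrt q$. Summing over $\sqrt q<\Lambda_i$ gives at most $Cr\Lambda_i^{2/3}\le C\sqrt{u_ir}$.

Finally, let $\eta$ be a sign vector nearest to $x$. Then
$$\|\eta-x\|_2^2\le\|\eta-x\|_1\le r-\|x\|_2^2\le256.$$
Applying (5) to the coordinate axes and to each step gives $\|B_ix\|_\infty\lesssim\sqrt r\,\Lambda_i^{1/16}\log2r\lesssim\sqrt{u_ir}$. Therefore
$$|Q_i(\eta)-Q_i(x)|\le512\|B_ix\|_\infty+256\|B_i\|\lesssim\sqrt{u_ir}.$$
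Since $Q_i(0)=0$, the theorem follows. ∎
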